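# Evolvability from Learning Algorithms with Deterministic Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that every concept class learnable from correlational statistical queries (CSQs) is evolvable [Fel08]. His theorem enlarges Valiant's original model by admitting randomized hypotheses. He could remove the randomness only when the distribution is fixed in advance or has no heavy points.

We prove the theorem with deterministic Boolean hypotheses for every class of distributions. One example per evaluation of performance suffices, as does any logarithmic number. For distribution-independent learning we prove more. A single mutation scheme works for every sample size, including exact evaluation, and for every tolerance in a polynomial range, without knowing either.

For general classes of distributions the logarithmic bound is optimal. We give a CSQ learnable problem that cannot be evolved with deterministic hypotheses once the sample size is $\omega(\log n)$ and the tolerance is $o(1)$. Finally, we characterize the problems that evolve from an arbitrary Boolean circuit without a noticeable loss of performance. They are those learnable from correlations in which the weight of each point is capped.

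## 1 Introduction

In Valiant's model of evolvability [Val07], a hypothesis produces a few mutants in each generation. One of them survives, according to its empirical agreement with an unknown ideal function. The basic theorem on the power of this process is due to Feldman [Fel08, Theorem 1.1]: a concept class learnable over a class of distributions $\mathcal D$ from correlational statistical queries [Kea98, BF02] is evolvable over $\mathcal D$. The converse also holds.

Valiant's original hypotheses are Boolean functions. Feldman's take values in $[-1,1]$ or, equivalently, toss fresh coins whenever they are evaluated. His simulation needs this in two places. It asks a query by adding a small multiple of the query function to the hypothesis, and it restarts by scaling the hypothesis gradually to zero. He shows that hashing can replace the coins if no point has noticeable probability, or if the distribution is fixed [Fel08, Theorem A.3 and Lemma A.4]. Neither case covers distribution-independent evolution.

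Later work strengthened the theorem in other respects. Feldman [Fel09] obtained fixed tolerance and a wide range of selection rules. Kanade, Valiant and Vaughan [KVV10] obtained resistance to drift and *quasi-monotonicity*, meaning that performance never falls more than $\epsilon$ below its initial value. Both simulations use randomized hypotheses. The results for quadratic loss [Fel09, Fel12] use real-valued ones. To our knowledge, no simulation with deterministic hypotheses was known for general distributions.

Heavy points are a real obstacle. Suppose that a deterministic hypothesis is correct on a point whose probability is far above the tolerance. Accurate selection rejects a change at that point and does not reveal how large the loss was. The weight of the point, which enters the answer to every query, may therefore be impossible to measure.

### 1.1 Our Contribution

Call an evolutionary algorithm *Boolean* if each of its representations computes a deterministic function with range $\{-1,1\}$. Our first theorem has the same hypothesis as Feldman's and gives a Boolean algorithm.

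**Theorem 1.1** *Let $\mathcal C$ be CSQ learnable over a class of distributions $\mathcal D$, and let $c\ge1$ be a constant. There is a Boolean evolutionary algorithm that evolves $\mathcal C$ over $\mathcal D$, without initialization, for every sample size $1\le s\le c\log(2n/\epsilon)$. Its tolerance is fixed, and each neighborhood has three equally likely members.*

Thus evolvability in the original model equals CSQ learnability. This algorithm uses sampling noise to move past heavy points. Our main result shows that distribution-independent evolution needs no noise. Say that $\mathcal D$ is *closed under conditioning* if it contains $D(\cdot\mid U)$ whenever $D\in\mathcal D$ and $D(U)>0$. The class of all distributions is an example.

**Theorem 1.2** *Let $\mathcal C$ be CSQ learnable over a class $\mathcal D$ that is closed under conditioning. There is an inverse polynomial $t_{\max}$ with the following property. For every inverse polynomial $t_{\min}\le t_{\max}$, a single Boolean mutation scheme evolves $\mathcal C$ over $\mathcal D$, without initialization, for every fixed tolerance $t\in[t_{\min},t_{\max}]$ and every sample size $s\in\{1,2,\dots,\infty\}$. The number of generations is a polynomial independent of $s$ and $t$. The evolution is quasi-monotone for all $s$ above a certain polynomial.*

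The proof applies to every monotone selection rule that meets mild conditions (Theorem 4.1). Any such rule yields a scale that compares losses with one threshold. We weigh a set by cutting it into pieces that just tip the scale, and counting the pieces. Errors come mainly from the points at which the cuts fall. We delete these points and run the learner again. The deleted sets are disjoint, so in some run they are light. Moreover, the current hypothesis is already correct on nearly all of the deleted mass.

The restrictions in the two theorems cannot both be dropped.

**Theorem 1.3** *There are $\mathcal C$ and $\mathcal D$ such that $\mathcal C$ is CSQ learnable over $\mathcal D$, but the following hold at $\epsilon=1/n$, even with initialization and unbounded computation.*

*(a) No Boolean algorithm with tolerances $o(1)$ evolves $\mathcal C$ over $\mathcal D$ with a polynomially bounded sample size $s=\omega(\log n)$.*

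*(b) No Boolean algorithm evolves $\mathcal C$ over $\mathcal D$ quasi-monotonically, for any tolerances and any polynomially bounded sample size.*

So the range of sample sizes in Theorem 1.1 is optimal, and the quasi-monotonicity theorem of [KVV10] fails for deterministic hypotheses. Our last result says what replaces it. A *circuit algorithm* is a Boolean algorithm that may be started from any circuit. A *capped* correlation is one in which $D(x)$ is replaced by $\min\{D(x),\lambda\}$.

**Theorem 1.4** *$\mathcal C$ is quasi-monotonically evolvable over $\mathcal D$ by a circuit algorithm if and only if it is learnable over $\mathcal D$ from capped correlations.*

We use several known ideas. Keeping a transcript in the representation and tossing coins by neutral mutations come from [Fel08]. Treating selection abstractly, as a biased source of comparisons, follows [Fel09]. Rerunning the learner indefinitely while retaining an earlier hypothesis follows [KVV10]. The lower bound uses the orthogonality argument of [BFJ+94], applied to function–distribution pairs as in [Fel11].

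### 1.2 Organization

Section 2 gives the definitions. Section 3 reduces the design of a Boolean evolutionary algorithm to an oracle problem. Section 4 proves Theorems 1.1 and 1.2, and Section 5 proves Theorems 1.4 and 1.3.

## 2 Models and Notation

Let $X=\{0,1\}^n$. For a target $f:X\to\{-1,1\}$ and a distribution $D$, the *performance* of a function $g$ is $P(g)=\mathbf E_D[fg]$. For $S\subseteq X$, let $h^S$ be the function $h$ with its values on $S$ negated. Polynomials are in $n$ and $1/\epsilon$, and logarithms are binary. The small parameters $\alpha,\beta,\gamma,\Delta,\eta$ are always powers of two. To *guess* an element of a set of polynomial size means to choose one with fair coins, each element having inverse polynomial probability.

### 2.1 Learning from Correlational Statistical Queries

A CSQ is a polynomial-time computable function $\phi:X\to[-1,1]$. A *valid* answer is a number within a tolerance $\tau$ of $P(\phi)$. The class $\mathcal C$ is *CSQ learnable over $\mathcal D$* if a polynomial-time algorithm with inverse polynomial $\tau$ outputs $h$ with $P(h)\ge1-\epsilon$ with probability at least $1/2$. This must hold for all $f\in\mathcal C$, all $D\in\mathcal D$ and all valid answers.

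We may assume that the queries and the output are Boolean circuits. Indeed, for $j\in[J]$ let $\phi_j(x)=1$ if $\phi(x)\ge-1+2j/J$, and $\phi_j(x)=-1$ otherwise. The average of the $\phi_j$ is within $2/J$ of $\phi$ at every point. A query can thus be replaced by its $\phi_j$, and an output by the best of its $\phi_j$, found by further queries. When we simulate a learner, we enforce its resource bounds even if it receives invalid answers.

### 2.2 Evolvability

We follow [Fel08]. An evolutionary algorithm has four components:

- a representation class $R$;
- neighborhoods $\mathrm{Neigh}(r,\epsilon)\ni r$ of polynomial size;
- mutation probabilities $\mu$;
- a tolerance $t(r,\epsilon)$ lying between two polynomially related inverse polynomials.

We call the first three a *mutation scheme*. The tolerance is *fixed* if it does not depend on $r$. All components are computable in time polynomial in $n$, $1/\epsilon$ and the length of $r$. Some dependence on this length is needed in [Fel08] as well, since one class $R$ serves all $\epsilon$.

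In one generation, each $r'\in\mathrm{Neigh}(r,\epsilon)$ receives an empirical performance $v(r')$ on its own sample of $s$ examples. We write $s=\infty$ for exact evaluation. The neighbor is *beneficial* if $v(r')\ge v(r)+t$, *deleterious* if $v(r')\le v(r)-t$, and *neutral* otherwise. The survivor is drawn in proportion to $\mu$ from the beneficial neighbors, or from the neutral ones if none is beneficial.

The algorithm *evolves* $\mathcal C$ over $\mathcal D$ if there is a polynomial $G$ such that $P(r_G)>1-\epsilon$ with probability at least $1-\epsilon$, for all $f\in\mathcal C$, $D\in\mathcal D$ and $r_0\in R$. The sample size is polynomially bounded unless we say otherwise. Evolution *with initialization* requires success from only one $r_0$. Evolution is *quasi-monotone* if also, with probability at least $1-\epsilon$, we have $P(r_i)\ge P(r_0)-\epsilon$ for all $i\le G$.

A circuit is a list of gates, the last of which is the output. An *extension* of a circuit appends polynomially many gates to it. In a *circuit algorithm*, $R$ consists of all pairs $(c,w)$, where $c$ is the circuit computed and $w$ is a string. A mutation may increase the number of gates plus the length of $w$ by at most a polynomial. All our constructions are circuit algorithms.

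We record two couplings.

**Fact 2.1** *The law of the empirical performance of a Boolean function depends only on its performance and on $s$. For performances $p\le p'$, the empirical values can be coupled so that $V\le V'$ and $\Pr[V\ne V']\le s(p'-p)/2$.*

This follows by coupling the $s$ outcomes one at a time. It implies that CSQs can simulate any Boolean evolutionary algorithm, which is the converse of Theorem 1.1 (cf. [Fel08, Theorem 4.1]).

**Fact 2.2** *Designate some representations, including $r_0$, as* sound. *The* pruned *run removes unsound neighbors before selection. It can be coupled with the true run so that they agree until the true run first selects an unsound representation.*

To see this, use the same empirical values in both runs. Give each neighbor an exponential clock of rate $\mu$, and select the eligible neighbor with the earliest clock. Removing mutants that did not win does not change the winner.

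## 3 Selection as an Oracle

In our schemes each $r$ has two *children* $r^0,r^1$, and $\mu$ is uniform on the three distinct representations $r,r^0,r^1$. The child $r^0$ computes the same function as $r$.

### 3.1 Regular Selection Rules

**Definition 3.1** *Let $\alpha<\Delta\le1/2$. A selection rule is $(\alpha,\Delta,\gamma)$-regular with slack $\beta$ if there are nondecreasing functions $A_p:\mathbb R\to[0,1]$, for $p\in[-1,1]$, with the following properties.*

*(R1) Given any history, the next generation moves to a child with probability at least $\gamma$.*

*(R2) Let $p=P(r)$ and $u=P(r^1)-p$. Given any history up to arrival at $r$, the probability that the child eventually reached is $r^1$ lies in $[A_p(u-\beta),A_p(u+\beta)]$. It is exactly $1/2$ if both children compute the same function.*

*(R3) $|A_p(u)-\frac12|\le\gamma$ for $|u|\le\alpha$. Also $A_p(\Delta)\ge\frac12+4\gamma$ if $p+\Delta\le1$, and $A_p(-\Delta)\le\frac12-4\gamma$ if $p-\Delta\ge-1$.*

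For example, take Valiant's rule with tolerance $t\in(\alpha,\Delta]$. Let an adversary choose each empirical performance within $\beta/2$ of the truth, where $\beta<t$. Then $r^0$ is always neutral. The rule is regular with $\gamma=1/8$, slack $\beta$ and

$$A_p(u)=\begin{cases}0&u\le-t,\\ 1/2&|u|<t,\\ 1&u\ge t.\end{cases}\tag{1}$$

With true sampling, the rule is regular uniformly in the sample size.

**Lemma 3.2** *Let $t_{\min}\le t\le\Delta/2$ and $s\in\{1,2,\dots,\infty\}$. Valiant's rule with fixed tolerance $t$ is $(\alpha,\Delta,\gamma)$-regular with slack $0$, for $\gamma=2^{-24}\Delta^7$ and any $\alpha\le\gamma^2t_{\min}^2/40$.*

**Proof:** Let $V,V_0,V_1$ be the empirical performances of $r,r^0,r^1$. Given the status of each child, the probabilities of moving to $r^0$ and to $r^1$ are as follows.

| | $r^1$ deleterious | $r^1$ neutral | $r^1$ beneficial |
|---|---|---|---|
| $r^0$ deleterious | $(0,0)$ | $(0,1/2)$ | $(0,1)$ |
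| $r^0$ neutral | $(1/2,0)$ | $(1/3,1/3)$ | $(0,1)$ |
| $r^0$ beneficial | $(1,0)$ | $(1,0)$ | $(1/2,1/2)$ |

Let $\Pi_0,\Pi_1$ be the unconditional probabilities. Set $A_p(u)=\Pi_1/(\Pi_0+\Pi_1)$, extended by constants outside $p+u\in[-1,1]$.

By symmetry, $r^0$ is deleterious with probability at most $1/2$, and beneficial with probability at most $1/2$. Hence $\Pi_0+\Pi_1\ge1/4$. By the table and Fact 2.1, $\Pi_1$ is nondecreasing in $u$ and $\Pi_0$ is nonincreasing. They are equal at $u=0$. This gives monotonicity, (R1) and (R2). Writing $b=\Pi_1-\Pi_0$, we also have

$$|b|/2\le|A_p(u)-\tfrac12|\le2|b|.$$

Let $|u|\le\alpha$, so that $|u|\le t/2$. Fact 2.1 gives $|b|\le s|u|$. By Chebyshev's inequality, both children are neutral except with probability $10/(st^2)$, so $|b|\le10/(st^2)$. Together these give $|b|\le\sqrt{10\alpha}/t\le\gamma/2$. (If $s=\infty$, then $b=0$.)

Now let $|u|=\Delta$. It suffices to show $|b|\ge8\gamma$. Suppose first that $s\ge96/\Delta^2$. Then $|V_1-V-u|<\Delta/2$ except with probability $1/12$, again by Chebyshev's inequality. On that event $r^1$ is beneficial if $u>0$ and deleterious if $u<0$. The table gives $|b|\ge\frac12(\frac12-\frac1{12})-\frac1{12}=\frac18$.

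If $s<96/\Delta^2$, couple $V_1$ monotonically with an empirical performance $V'$ of mean $p$. The variable $|V_1-V'|$ lies in $[0,2]$ and has mean $\Delta$, so it is at least $t$ with probability at least $\Delta/4$. For each of the $s+1$ possible values $y$, put $z_y=\Pr[V'=y,\ |V_1-V'|\ge t]$. Then

$$\Pr[V=V_0=V',\ |V_1-V'|\ge t]\ \ge\ \sum_yz_y^3\ \ge\ \frac{(\Delta/4)^3}{(s+1)^2}.$$

Replacing $V'$ by $V_1$ never moves the difference of the table entries against the sign of $u$. On the displayed event it moves that difference by at least $1/2$. Hence $|b|\ge\Delta^7/(128\cdot10^4)\ge8\gamma$. □

### 3.2 Evolutionary Algorithms from Improvers

**Definition 3.3** *An* improver *with precision $\beta$ is a randomized polynomial-time algorithm that receives $\epsilon$ and a circuit $h$. Let $p=P(h)$. The improver may query an extension $g$ of $h$, and receives an arbitrary number in*

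$$[A_p(u-\beta)-\beta,\ A_p(u+\beta)+\beta],\qquad u=P(g)-p.$$

*It outputs an extension $g^*$ of $h$. If $p\le1-\epsilon$, then $P(g^*)\ge p+2\Delta$ must hold with probability at least an inverse polynomial $\rho$. The numbers of queries, coins and appended gates have polynomial bounds independent of $h$.*

The difficulty in implementing this oracle is that a tested mutation may be impossible to undo. However, this happens only when the mutation has improved performance.

**Lemma 3.4** *Let $\alpha,\Delta,\gamma$ and $\beta\le\min\{\alpha,\gamma\}/2$ be inverse polynomials. Consider a family of $(\alpha,\Delta,\gamma)$-regular rules with slack $\beta$. Suppose that one improver with precision $\beta$ works for all these rules, all $f\in\mathcal C$ and all $D\in\mathcal D$. Then there are a mutation scheme on circuits and a polynomial $G$ such that, for each rule, $f$, $D$ and $r_0$, with probability at least $1-\epsilon/2$,*

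$$P(r_G)>1-\epsilon\qquad\text{and}\qquad P(r_i)\ge P(r_0)-3\zeta\ \text{ for all }i\le G.$$

*Here $\zeta\ge0$ is the largest loss of performance in one generation of the run.*

**Proof:** We first describe a program, called an *epoch*. It starts with a *base* circuit $h$ as its current circuit. Its only interaction is a call $\mathrm{Try}(g)$, which either succeeds and makes $g$ current, or fails. It tosses a coin by trying the current circuit. Let $M=\lceil n/\epsilon\rceil+M_0$ for a large constant $M_0$. The integer $k\ge2$ is chosen below.

1. Toss $k$ coins. Unless all are heads, end the epoch. If all are heads, the epoch is *active*.
2. Run the improver on $h$. Answer a query $g$ with the fraction of successes in $M/\beta^2$ calls $\mathrm{Try}(g)$. After each success, return to the base by calling $\mathrm{Try}(h)$ until it succeeds. If $2M$ such attempts all fail, end the epoch with $g$ current.
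3. Compute the same fraction for the output $g^*$. If it is at least $\frac12+3\gamma$, call $\mathrm{Try}(g^*)$ until it succeeds, at most $2M$ times. End the epoch.

*The mutation scheme.* Consider $r=(c,w)$ with $w=(j,z)$, and let $h$ be $c$ without its last $j$ gates. Call $r$ *running* if the epoch with base $h$, after the sequence of outcomes $z$, has current circuit $c$ and is about to make a call $\mathrm{Try}(g)$. In this case set

$$r^0=(c,(j,z0)),\qquad r^1=(g,(|g|-|h|,z1)).$$

Every other pair $(c,w)$ gets the children of $(c,(0,\text{empty string}))$, and so begins a new epoch with base $c$. Those children are running because $k\ge2$. Hence $r,r^0,r^1$ are always distinct.

From any start, the process finishes at most one partial epoch and then performs complete ones. Each new base is the circuit left by the preceding epoch. By (R2), the coins are fair.

*Rare events.* Let $m$ bound the number of calls in steps 2 and 3. Put $T=(m+M)M/\gamma$, and let $k$ be least with $2^k\ge4T/\epsilon$. For large $M_0$ we have $k\le M$. We call the following events *rare*. Each has conditional probability at most $2^{1-M}$ whenever it can occur.

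- A call lasts more than $M/\gamma$ generations. The bound follows from (R1).
- A completed fraction is not a valid answer in Definition 3.3. The bound follows from (R2) and the Azuma–Hoeffding inequality.
- All $2M$ attempts at a move that loses at most $\alpha/2$ fail. Each attempt succeeds with probability at least $\frac12-\gamma\ge\frac38$.

Without rare events, every epoch lasts at most $T$ generations.

*Progress.* Without rare events, a complete epoch either leaves the base unchanged or *raises* its performance by at least $\alpha/2$. Indeed, a return fails only if it would lose more than $\alpha/2$. In step 3, a gain of at most $\alpha/2$ gives a fraction of at most $\frac12+\gamma+\beta<\frac12+3\gamma$.

Suppose $P(h)\le1-\epsilon$ and the epoch is active. For the analysis, continue the improver with valid answers if an answer is invalid or the epoch ends early. With probability at least $\rho$, this run outputs a $g^*$ that gains at least $2\Delta$. Every valid fraction for such a $g^*$ is at least $\frac12+3\gamma$. So an epoch with $P(h)\le1-\epsilon$ raises the base or contains a rare event with conditional probability at least $2^{-k}\rho$.

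Take $4/\alpha+1$ consecutive blocks, each of $\lceil M2^k/\rho\rceil$ complete epochs. We also call it rare if a block starts with $P(h)\le1-\epsilon$ and contains neither a raise nor another rare event. This has probability at most $e^{-M}$. Let

$$G=T\big(1+(4/\alpha+1)\lceil M2^k/\rho\rceil\big).$$

In the epochs begun by generation $G$, the number of opportunities for a rare event is bounded by a polynomial in $M$ that does not depend on $M_0$. For large $M_0$, none occurs with probability at least $1-\epsilon/4$. There are then at most $4/\alpha$ raises, so some block has none. From that block on, every base has performance above $1-\epsilon$.

The epoch in progress at generation $G$ began in one of the last $T$ generations. The probability that an active epoch begins in this window is at most $T2^{-k}\le\epsilon/4$. An inactive epoch computes its base throughout. This proves the first inequality.

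Within an epoch, the current circuit changes only by moving to or from the base. Performance in the initial partial epoch is therefore at least $P(r_0)-2\zeta$. Later bases do not get worse, and each later circuit is at most $\zeta$ worse than its base. This proves the second inequality. □

## 4 Equivalence of CSQ Learnability and Boolean Evolvability

Throughout this section, $\mathcal A$ is a CSQ learner for $\mathcal C$ over $\mathcal D$, run with accuracy $\epsilon/2$. It asks at most $q\ge1$ Boolean queries of tolerance $\tau\le1$ and outputs a Boolean circuit.

Both improvers below output $-h$ with probability $1/2$. If $p=P(h)<-1/2$, this gains more than $1\ge2\Delta$. We may therefore assume $p\ge-1/2$.

### 4.1 Arbitrary Classes of Distributions

**Proof of Theorem 1.1:** Let $\bar s=\lfloor c\log(2n/\epsilon)\rfloor$, $\Delta\in(\epsilon/8,\epsilon/4]$ and $t=\epsilon/(16cn)$. Then $t\le\min\{\Delta/2,1/\bar s\}$, and Lemma 3.2 applies. Fix $s\le\bar s$ and write $B(y)=A_p(y-p)$. We claim that

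$$B(y')-B(y)\ge\kappa(y'-y)\quad\text{for }0\le y\le y'\le1,\qquad\text{where }\kappa=2^{-5\bar s}/6.\tag{2}$$

Note that $\kappa$ is an inverse polynomial.

As $P(r^1)$ rises from $y$ to $y'$, let $\Pi_1$ rise by $\delta_1$ and $\Pi_0$ fall by $\delta_0$. Denoting the new values by primes,

$$B(y')-B(y)=\frac{\delta_1\Pi_0+\delta_0\Pi_1}{(\Pi_0+\Pi_1)(\Pi_0'+\Pi_1')}\ge\min\{\delta_0,\delta_1\}.$$

The event $V=V_0=1$ has probability at least $4^{-2s}$. On this event $r^0$ is neutral, while $r^1$ is neutral if $V_1=1$ and deleterious otherwise. The table and the monotone coupling give

$$\min\{\delta_0,\delta_1\}\ge\frac{4^{-2s}}6\left[\Big(\frac{1+y'}2\Big)^s-\Big(\frac{1+y}2\Big)^s\right]\ge\kappa(y'-y).$$

This proves (2).

Take $\beta\le\min\{\kappa\tau/10,\alpha/2,\gamma/2\}$. The improver guesses $s$, and guesses a grid point $\tilde p$ within $\beta/(8\bar s)$ of $p$. It can then compute $\tilde B(y)=A_{\tilde p}(y-\tilde p)$ from the table. By Fact 2.1, replacing $p$ by $\tilde p$ changes each of $\Pi_1$ and $\Pi_0+\Pi_1$ by at most $\beta/8$. As $\Pi_0+\Pi_1\ge1/4$, we get $|B-\tilde B|\le\beta$.

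Given a Boolean $\phi$ with $y=P(\phi)$, the improver queries $\phi$ and receives a number $v$. Let $\hat y$ be the least multiple of $\beta$ in $[0,1]$ with $\tilde B(\hat y)\ge v-2\beta$. Every grid point that is at least $\min\{1,y+\beta\}$ qualifies, so $\hat y\le\max\{y,0\}+2\beta$. Also $B(\hat y)\ge B(y-\beta)-4\beta$, so (2) gives $\hat y\ge y-\beta-4\beta/\kappa$. Thus $\hat y$ is within $\tau/2$ of $\max\{y,0\}$.

Subtracting the corresponding estimate for $-\phi$ gives $P(\phi)$ within $\tau$. The improver runs $\mathcal A$ with these answers and returns its output. If the guesses are right, then with probability at least $1/2$ the output has performance at least $1-\epsilon/2$. This is at least $p+2\Delta$ when $p\le1-\epsilon$. Lemma 3.4 completes the proof. □

### 4.2 Arbitrary Regular Selection

**Theorem 4.1** *Let $\mathcal D$ be closed under conditioning, and let $\Delta$ be the largest power of two not exceeding $\epsilon\tau/24$. For all inverse polynomials $\alpha<\Delta$ and $\gamma$, there is an inverse polynomial $\beta$ and a single improver with precision $\beta$ that works for every $(\alpha,\Delta,\gamma)$-regular rule. Consequently, one Boolean mutation scheme evolves $\mathcal C$ over $\mathcal D$ under all such rules with slack $\beta$.*

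**Proof:** Assume $-1/2\le p\le1-\epsilon$. Set $I=4/\Delta^2$, and choose inverse polynomials

$$\eta\le\frac{\alpha\Delta}{16Iq},\qquad\beta\le\frac{\gamma\eta}2.$$

Define the *loss* of a set $S$ by

$$L(S)=p-P(h^S)=2\sum_{x\in S}h(x)f(x)D(x).$$

It is additive over disjoint sets and is at most $2$.

The improver keeps a list of all circuits that it queries, together with one further candidate from each round described below. It outputs a guessed member of the list. It suffices to show that, with inverse polynomial probability, the list contains a circuit that gains at least $2\Delta$.

*A threshold test.* The improver guesses a multiple $d$ of $\eta$ in $[\alpha,\Delta)$ and a multiple $\theta$ of $\beta$ in $[0,1]$. It *tests* a set $S$ by querying $h^S$. The test is *positive* if the answer is below $\theta$, and *negative* otherwise. The empty set is declared negative.

**Claim 4.2** *For some choice of $d$ and $\theta$, every positive test has $L(S)\ge d-2\eta$, and every negative test has $L(S)\le d+2\eta$.*

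**Proof:** The function $a(u)=A_p(-u)$ is nonincreasing. By (R3) it falls by at least $3\gamma$ on $[\alpha,\Delta]$. So some grid point $d$ has $a(d)-a(d+\eta)\ge3\gamma\eta\ge6\beta$. Choose $\theta$ strictly between $a(d+\eta)+\beta$ and $a(d)-\beta$. A set with $L(S)\le d-\beta$ then tests negative, and a set with $L(S)\ge d+\eta+\beta$ tests positive. □(Cl. 4.2)

Assume from now on that this choice was guessed.

*Weighing a set.* Order $X$ lexicographically. To weigh $S$, repeat the following while the remaining part of $S$ tests positive. Use binary search to find a point $x$ such that the remaining elements before $x$ test negative, and those up to and including $x$ test positive. This requires no monotonicity, since the search always retains one negative and one positive endpoint. Remove the latter set, and call it a *parcel*. If $x\in S$, call $x$ a *cut point*.

A parcel has loss at least $d-2\eta\ge\alpha/2$. Without its cut point, it has loss at most $d+2\eta$. Three consequences follow.

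First, the number $k$ of parcels is at most $4/\alpha$. The improver enforces this bound in case its guesses are wrong.

Second, a cut point $x$ has $L(\{x\})\ge-4\eta$. Therefore

$$h(x)\ne f(x)\ \Longrightarrow\ D(x)\le2\eta.\tag{3}$$

Third, the final remainder has loss at most $d+2\eta\le2\Delta$. If its loss is at most $-2\Delta$, the list already contains a circuit that gains $2\Delta$. Otherwise, writing $E$ for the set of cut points,

$$|L(S)-kd|\le2\eta k+2D(E)+2\Delta\le3\Delta+2D(E).\tag{4}$$

We use $kd$ as the estimate of $L(S)$.

*The rounds.* Start with $F_1=\emptyset$. In round $i=1,\dots,I$, let $U_i=X\setminus F_i$ and do the following.

1. Guess a multiple $\omega$ of $\Delta$ in $(0,1]$, uniformly at random.
2. Run $\mathcal A$ with fresh coins. For a query $\phi$, weigh $U_i\cap\{\phi=h\}$ and $U_i\cap\{\phi\ne h\}$. Answer with the first estimate minus the second, divided by $2\omega$.
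3. Add to the list the circuit $g_i$ that equals $h$ on $F_i$ and the output of $\mathcal A$ on $U_i$.
4. Let $E_i\subseteq U_i$ be the set of all cut points of this round, and put $F_{i+1}=F_i\cup E_i$.

There are at most $8Iq/\alpha$ cut points in all. Hence every circuit used is an extension of $h$. By (3), the points of $F_i$ on which $h$ errs have total mass at most $16Iq\eta/\alpha\le\Delta$. Since $h$ errs on mass at least $\epsilon/2$, we have $D(U_i)\ge\epsilon/4$. In particular, $D_i=D(\cdot\mid U_i)$ belongs to $\mathcal D$.

The sets $E_i$ are disjoint, so some fixed index $i$ has $\mathbf E[D(E_i)]\le1/I$. For this index, Markov's inequality gives

$$\Pr[D(E_i)>\Delta]\le\Delta/4.\tag{5}$$

Consider a corrected run of $\mathcal A$ in round $i$. It agrees with the actual run until the first answer that is invalid for $(f,D_i)$. That answer and all later ones are replaced by exact values. Given the earlier rounds and $\omega$, the corrected run succeeds with probability at least $1/2$. The guess satisfies $\omega-\Delta<D(U_i)\le\omega$ with probability $\Delta$. By (5), with probability at least $\Delta/4$ the guess is right, the corrected run succeeds, and $D(E_i)\le\Delta$.

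Suppose this happens, and that no remainder has loss at most $-2\Delta$. By (4), every weighing in round $i$ has error at most $5\Delta$. Moreover,

$$\mathbf E_{D_i}[f\phi]=\frac{L(U_i\cap\{\phi=h\})-L(U_i\cap\{\phi\ne h\})}{2D(U_i)}.$$

Every answer therefore has error at most $5\Delta/\omega+\Delta/\omega\le24\Delta/\epsilon\le\tau$. So the actual run is the corrected run, and its output errs with probability at most $\epsilon/4$ under $D_i$. It follows that

$$P(g_i)\ge1-2\Delta-\epsilon/2\ge p+2\Delta.$$

This gives the improver. Lemma 3.4 gives the mutation scheme. □(Th. 4.1)

**Proof of Theorem 1.2:** Take $t_{\max}=\epsilon\tau/100\le\Delta/2$. By Lemma 3.2, all the rules in question are regular with the same $\alpha$, $\Delta$ and $\gamma$, so Theorem 4.1 applies.

If $s$ exceeds a suitable polynomial, then with probability at least $1-\epsilon/2$ all empirical performances in $G$ generations are accurate to within $\Delta/4$. No generation then loses more than $t+\Delta/2\le\Delta$. Since $3\Delta\le\epsilon$, Lemma 3.4 gives quasi-monotonicity. □

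By (1), Theorem 4.1 also covers small adversarial errors in the estimates. In particular, it covers evaluation of all neighbors on one large shared sample.

## 5 Limitations on Boolean Evolvability

### 5.1 Characterization

**Definition 5.1** *The $\lambda$-capped correlation of $\phi:X\to[-1,1]$ is $\sum_x\phi(x)f(x)\min\{D(x),\lambda\}$. The class $\mathcal C$ is* learnable over $\mathcal D$ from capped correlations *if some algorithm, given $\epsilon$, $\lambda\in(0,1]$ and estimates of $\lambda$-capped correlations, outputs a Boolean circuit $h$ with $P(h)\ge1-\epsilon$ with probability at least $1/2$. This must hold for all $f\in\mathcal C$ and $D\in\mathcal D$, with running time and inverse tolerance polynomial in $n$, $1/\epsilon$ and $1/\lambda$.*

As in Section 2.1, the queries may be taken to be Boolean. Theorem 1.4 is the conjunction of the next two lemmas. The first uses the linear response to a sparse random perturbation, in the spirit of the Margulis–Russo formula [Rus81].

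**Lemma 5.2** *If $\mathcal C$ is learnable over $\mathcal D$ from capped correlations, then a circuit algorithm evolves it quasi-monotonically for every sample size above a certain polynomial.*

**Proof:** Let $\lambda$ be the power of two in $(\epsilon/(32n),\epsilon/(16n)]$. Write $\mathrm{cl}(y)$ for the point of $[-1,1]$ nearest to $y$. Let $J=1/\beta$, where $\beta$ is chosen below.

We modify the scheme of Lemma 3.4. Before each call, toss $\log J$ coins at tolerance $2\lambda$ to choose $j\in[J]$. Then make the call at tolerance $2\lambda j/J$. These tolerances lie between polynomially related inverse polynomials.

For the analysis, replace any empirical performance whose error exceeds $\lambda/(2J)$ by the true value. For all $s$ above a polynomial, this alters the run with probability at most $\epsilon/2$. Averaging (1) over $j$ shows that the modified call satisfies (R2) and (R3) with

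$$A_p(u)=\frac{1+\mathrm{cl}(u/(2\lambda))}2,\qquad\alpha=\lambda/2,\quad\Delta=2\lambda,\quad\gamma=1/8,$$

and slack $3\lambda/J\le\beta$. The proof of Lemma 3.4 uses (R1) only to bound durations. It therefore applies with $T$ multiplied by $1+\log J$. No generation loses more than $3\lambda\le\epsilon/3$. It remains to construct an improver.

For any finite sequence of reals,

$$\Big|\mathrm{cl}\Big(\sum_iy_i\Big)-\sum_i\mathrm{cl}(y_i)\Big|\le2\sum_{i\ne j}|y_iy_j|,\tag{6}$$

where the last sum is over ordered pairs. Indeed, put $Y=\sum_i|y_i|$. If $Y\le1$, the left side is zero. Otherwise, let $y_1$ have the largest magnitude. The left side is at most $2(Y-|y_1|)$, while $\sum_{i\ne j}|y_iy_j|\ge Y(Y-|y_1|)$.

Let $W(S)=\sum_{x\in S}h(x)f(x)\min\{D(x),\lambda\}$. The capped correlation of a Boolean $\phi$ equals $W(\{\phi=h\})-W(\{\phi\ne h\})$. Let $\tau$ be the tolerance of the learner at accuracy $\epsilon/2$ and cap $\lambda$. Let $\delta$ be the largest power of two not exceeding $\tau\lambda/16$.

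Let $Z$ be the solution set of $\log(1/\delta)$ uniformly random affine equations over $\mathbb F_2$. Points belong to $Z$ pairwise independently, each with probability $\delta$. Put $y_x=-h(x)f(x)D(x)/\lambda$, so that $\sum_x|y_x|=1/\lambda$. Applying (6) to the points of $S\cap Z$ and taking expectations gives

$$\left|\mathbf E_Z\,\mathrm{cl}\Big(\frac{P(h^{S\cap Z})-p}{2\lambda}\Big)+\frac\delta\lambda W(S)\right|\le\frac{2\delta^2}{\lambda^2}.$$

One query gives the clipped quantity to within $2\beta/\lambda$. Averaging over independent choices of $Z$ therefore estimates $W(S)$ to within $2\delta/\lambda+2\beta/\delta$, plus sampling error. Take an inverse polynomial $\beta\le\tau\delta/16$. By Hoeffding's inequality, polynomially many choices of $Z$ make all the required estimates accurate to within $\tau/2$, with probability at least $3/4$.

The improver runs the learner on these estimates. With probability at least $1/4$, it obtains performance at least $1-\epsilon/2$. This is at least $p+2\Delta$ when $p\le1-\epsilon$. □

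**Lemma 5.3** *If a circuit algorithm evolves $\mathcal C$ over $\mathcal D$ quasi-monotonically, then $\mathcal C$ is learnable over $\mathcal D$ from capped correlations.*

**Proof:** We first locate the heavy points by the standard method of hashing and bit tests (cf. [CM05]). Hash $X$ pairwise independently into $\Theta(\lambda^{-2})$ buckets, using at least $32/\lambda^2$. By Markov's inequality and a union bound, with probability at least $3/4$ every point with $D(x)\ge\lambda$ shares its bucket with mass at most $\lambda/8$.

For each bucket and coordinate $i$, query the indicator of the points in the bucket with $x_i=1$, with tolerance $\lambda/8$. Form a candidate point whose $i$-th bit is $1$ exactly when the answer has magnitude at least $\lambda/2$. Every point with $D(x)\ge\lambda$ is then a candidate. Query the indicator of each candidate with the same tolerance, and keep it if the answer has magnitude at least $3\lambda/4$. We obtain a set $F$, and the values of $f$ on it, with

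$$\{x:D(x)\ge\lambda\}\subseteq F\subseteq\{x:D(x)\ge\lambda/2\}.$$

Call a circuit *sound* if it equals $f$ on $F$. Any circuit can be *repaired*, that is, changed on $F$ so as to become sound. Repairing an unsound circuit gains at least $\lambda$.

The cap has no effect outside $F$, so we can estimate $Q(g)=\sum_{x\notin F}g(x)f(x)D(x)$. A sound circuit has $P(g)=D(F)+Q(g)$.

Let $\epsilon'=\min\{\epsilon,\lambda\}/8$, and let $h$ be sound with $P(h)<1-\epsilon$. Consider the pruned run from $h$, with an empty string and accuracy $\epsilon'$. List the repairs of all members of all neighborhoods met, including the pruned members. We claim that with probability at least $3/4$ some listed circuit gains at least $\epsilon'$ over $h$.

With probability at least $1-2\epsilon'$, the true run both succeeds and stays at or above $P(h)-\epsilon'$. Couple it with the pruned run by Fact 2.2. If it never selects an unsound circuit, its final circuit is listed and gains at least $\epsilon'$. Otherwise, the repair of the first unsound circuit selected is listed, and it gains at least $\lambda-\epsilon'\ge\epsilon'$. This proves the claim.

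By Fact 2.1, estimates of $Q$ and $D(F)$ of inverse polynomial accuracy let us simulate the pruned run to within total variation distance $1/4$. We try every value of $D(F)$ on a fine grid and pool the lists. We estimate $Q$ to within $\epsilon'/8$ for $h$ and for each listed circuit. We replace $h$ by a listed circuit if that circuit's estimate is larger by at least $\epsilon'/2$.

Every replacement gains at least $\epsilon'/4$. While $P(h)<1-\epsilon$, a replacement occurs with probability at least $1/2$. Starting from the repair of a constant, $O(1/\epsilon')$ repetitions therefore reach performance $1-\epsilon$ with probability at least $3/4$. Each repetition adds only polynomially many gates, so the running time is polynomial. The overall success probability exceeds $1/2$. □

### 5.2 Lower Bounds

We hide the index of a parity in the weights of a few heavy points. The construction must also keep every target learnable under every distribution, including one that encodes a different index.

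Let $n$ be large, $m=\lfloor n/3\rfloor$ and $\ell=\lfloor\log n\rfloor$. Using a fixed efficient encoding, embed in $X$ the *markers* $e_0,\dots,e_m$ and a disjoint set $Y=\{0,1\}^m\times\{0,1\}^m\times[m]$. Write $\chi_a(y)=(-1)^{a\cdot y}$.

The class $\mathcal C$ consists of the functions $f_{a,b}$, for nonzero $a\in\{0,1\}^m$ and $b\in\{-1,1\}^{m+1}$, defined by

$$f_{a,b}(e_j)=b_j,\qquad f_{a,b}(y,y',i)=\begin{cases}\chi_a(y')&\text{if }\chi_a(y)=1,\\(-1)^{a_i}&\text{otherwise.}\end{cases}$$

They equal $1$ on the rest of $X$.

Let $1\le k\le m/\ell$, and let $a\ne0$ be supported on the first $k\ell$ coordinates. Read these coordinates as $k$ integers $a^{(1)},\dots,a^{(k)}\in[0,2^\ell)$. The distribution $D_{k,a}$ assigns:

- mass $(1+a^{(j)}2^{-\ell})/(8k)$ to $e_j$, for $j\in[k]$;
- mass $1/2$ uniformly to $\{(y,y',i)\in Y:\chi_a(y)=1\}$;
- the remaining mass, which exceeds $1/4$, to $e_0$.

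Let $\mathcal D$ consist of all these distributions.

**Lemma 5.4** *$\mathcal C$ is CSQ learnable over $\mathcal D$.*

**Proof:** Let the target be $f_{a,b}$ and the distribution be $D_{k,a'}$. Querying the indicators of the markers with tolerance $1/(32n^2)$ reveals $k$, $a'$ and $b_0,\dots,b_k$.

For each $i$, query the indicator of the points of $Y$ with last component $i$. Points with $\chi_a(y)=1$ contribute zero, since $\chi_a(y')$ is balanced. If $a=a'$, every such correlation is therefore zero. If $a\ne a'$, the two vectors are linearly independent, and the $i$-th correlation is $(-1)^{a_i}/(4m)$. In both cases we learn $a$, and hence the target on the whole support. □

**Theorem 5.5** *Consider any Boolean evolutionary algorithm, not necessarily efficient. Suppose that it has neighborhoods of size at most $K$ and sample size $s$, and runs for $G\ge1$ generations from any $r_0$. For every $1\le k\le m/\ell$ there are $f\in\mathcal C$ and $D\in\mathcal D$ for which, with probability at least $1-2GKs\,2^{-k\ell/3}$, one of the following holds:*

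*(i) $P(r_i)\le3/4$ for all $i\le G$;*

*(ii) for some $i\le G$, $P(r_i)\le\min\{P(r_0),P(r_{i-1})\}-1/(8k)$.*

**Proof:** Set $b_j=r_0(e_j)$. Choose $a$ uniformly among the $2^{k\ell}-1$ admissible vectors, and take $f=f_{a,b}$ and $D=D_{k,a}$. The contribution of $Y$ to the performance of a Boolean function $g$ is

$$Q_a(g)=\tfrac12\,\mathbf E\big[g(y,y',i)(1+\chi_a(y))\chi_a(y')\big],$$

where the expectation is uniform over $Y$. The functions $(1+\chi_a(y))\chi_a(y')$ are orthogonal and have squared norm $2$. Bessel's inequality gives $\sum_aQ_a(g)^2\le1/2$. With $\xi=2^{-k\ell/3}$, every fixed $g$ therefore satisfies

$$\Pr_a[|Q_a(g)|>\xi]\le\xi.\tag{7}$$

For large $n$ we have $\xi\le1/(16k)$.

Call $g$ *sound* if it agrees with $b$ on $e_0,\dots,e_k$. A sound $g$ has $P(g)=\frac12+Q_a(g)$. An unsound $g$ has $P(g)\le\frac12-\frac1{4k}+Q_a(g)$.

Define a *reference run* that prunes unsound neighbors and draws every empirical performance as if the true performance were $1/2$. This run is independent of $a$. By (7), except with probability $GK\xi$, all members of its neighborhoods, sound or not, have $|Q_a|\le\xi$. By Fact 2.1, it can be coupled with the pruned run at a further failure probability of at most $GKs\xi/2$. By Fact 2.2, the true run then agrees with it until the true run selects an unsound neighbor.

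If this never happens, (i) holds. Otherwise, the first unsound survivor has performance at most $\frac12-\frac1{4k}+\xi$. Its parent and $r_0$ both have performance at least $\frac12-\xi$, so (ii) holds. Averaging over $a$ gives a fixed pair $(f,D)$. □

**Proof of Theorem 1.3:** Learnability is Lemma 5.4. At $\epsilon=1/n$, the quantities $G$, $K$ and $s$ are polynomially bounded in $n$. The exceptional probability in Theorem 5.5 is therefore $n^{-\omega(1)}$ whenever $k\to\infty$.

For (a), let $k\to\infty$ slowly enough that all tolerances are at most $1/(16k)$ and $s/k^2=\omega(\log n)$. Consider a mutant that is worse than its parent by at least $1/(8k)$. By Hoeffding's inequality, it fails to be deleterious with probability at most $\exp(-s/(1024k^2))=n^{-\omega(1)}$. A union bound shows that (ii) has probability $n^{-\omega(1)}$. So performance exceeds $3/4$ with probability only $n^{-\omega(1)}$.

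For (b), take $k=\ell$. Alternative (i) violates the accuracy requirement. Alternative (ii) violates quasi-monotonicity, since $1/(8\ell)>1/n$. □

## 6 Conclusions

Evolvability and CSQ learnability are equivalent without randomized hypotheses. In the distribution-independent case, the mutations can also be chosen without knowledge of the selection rule. For restricted classes of distributions, randomized hypotheses let evolution measure the weights of heavy points at little cost in performance. With deterministic hypotheses this can require a noticeable loss, which only noisy selection permits when the tolerance is small.

Our polynomials are large, and we have not tried to optimize them. We also leave open an exact characterization of Boolean evolvability over general classes of distributions when selection is accurate and quasi-monotonicity is not required.
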